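# Load-Independent Closed Loop Bounds for the Predictive Control of Residential Batteries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much the centralized model predictive controller of Braun, Grüne, Kellett, Weller, and Worthmann can lose in closed loop against a schedule that knows the entire future, when an adversary chooses both the load and the optimal plan that is implemented. The batteries are lossless, predictions within the horizon are exact, and every plan is optimal. Suppose that each battery has equal charging and discharging limits. Let $\bar C$ be the average capacity and $NT$ the length of the horizon. We show that the loss in peak-to-peak variation is at most $4\bar C/(NT)$. For bounded loads, the long-run loss in root-mean-square deviation is at most $14\bar C/(NT)$. Neither bound depends on the load, on the number of batteries, or on how they differ. The constant 4 cannot be lowered, and no deterministic controller with the same predictions improves the order of the second bound. We extend both upper bounds to unequal limits. For long horizons, their dependence on the asymmetry is shown to be of the right order when the batteries share a rational ratio of limits and have sufficient capacity.**

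***Index Terms*—Model Predictive Control, Smart Grid, Energy Storage, Performance Bounds**

## I. Introduction

Residential batteries can be coordinated to flatten the demand of a neighborhood. In the centralized model predictive control (CMPC) scheme of [1], [2], the batteries are scheduled over the next $N$ steps so that the average demand stays as close as possible to the mean of the predicted load. The first input is applied and the computation is repeated. Performance is measured by the peak-to-peak (PTP) variation and the root-mean-square (RMS) deviation of the resulting demand.

The distributed algorithm of [1] solves the optimization problem at a single sampling instant, as do later methods such as [3]. The closed loop is not analyzed in [1], but Example IV.10 of that paper points to a difficulty. An optimal plan fixes the aggregate demand without fixing its division among the batteries, and an unfortunate division can raise the cost at the next instant. Hence the closed loop depends on the solver. This suggests the following question.

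*How far from the best possible PTP and RMS values can CMPC be driven if the load is arbitrary and every tie is broken in the worst way?*

General results on predictive control without terminal constraints rest on turnpike properties [4], [5] or on a decaying influence of the end of the horizon [6]. They do not directly cover this scheme. Its cost ignores the division of energy among the batteries, its reference value changes with every window, and the last predicted load can affect the first input as much as the second one does. Moreover, there are problems with several state variables in which longer horizons do not improve the worst case of receding horizon control [7].

In this paper, we show that the loss is bounded by the installed capacity divided by the length of the horizon, up to an explicit factor. The model is that of [1], with exact predictions and exactly solved optimization problems. Let battery $i\in\{1,\dots,\mathcal I\}$ have capacity $C_i$ and rate limits $\underline u_i<0<\overline u_i$, let $T$ be the sampling interval, and put

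$$\chi_i=\frac{(\overline u_i+|\underline u_i|)^2}{\overline u_i\,|\underline u_i|},\qquad \eta=\frac{1}{NT\mathcal I}\sum_i\chi_iC_i,\qquad \gamma=\frac{1}{NT\mathcal I}\sum_i\sqrt{\chi_i}\,C_i .$$

Equal limits give $\chi_i=4$. We prove that CMPC exceeds the PTP value of any schedule with the same initial state by at most $\eta$, where the schedule is evaluated over all times that CMPC has looked at. For bounded loads, it exceeds the RMS value of any schedule by at most $7\gamma$, plus a term that vanishes with the simulation length. No periodicity or statistical model of the load is assumed. To our knowledge, these are the first closed loop bounds for this scheme that are independent of the load and of the choice of minimizers.

The paper is organized as follows. Section II fixes the model. Section III describes the controller and derives a monotonicity property of its dual variables. Section IV proves the two bounds and relates them to earlier work. Section V gives lower bounds for batteries with a common rational ratio of limits. Section VI concludes.

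## II. The Residential Energy System

In [1], the battery of Residential Energy System (RES) $i$ obeys $x_i(k+1)=x_i(k)+Tu_i(k)$ with $0\le x_i\le C_i$ and $\underline u_i\le u_i\le\overline u_i$. The RES draws the power $w_i+u_i$ from the grid. We divide $u_i$ by $\mathcal I$ and $x_i$ by $\mathcal IT$, keeping their names, and write $w=\frac1{\mathcal I}\sum_iw_i$. The states and the average demand $\Pi$ then satisfy

$$x_i(k+1)=x_i(k)+u_i(k),\qquad \Pi(k)=w(k)+\sum_iu_i(k),\tag{1}$$

$$0\le x_i(k)\le E_i,\qquad -q_i\le u_i(k)\le p_i,\tag{2}$$

where $E_i=C_i/(\mathcal IT)$, $p_i=\overline u_i/\mathcal I$ and $q_i=-\underline u_i/\mathcal I$ are positive. Let $E=\sum_iE_i$.

All time intervals consist of integers. A trajectory is *admissible on* $[a,b)$ if its inputs at times $a,\dots,b-1$ and its states at times $a,\dots,b$ satisfy (1) and (2). We write $(v)_+=\max\{v,0\}$.

For a simulation length $\mathcal N$, let $\Upsilon$ be the mean of $w$ on $[0,\mathcal N)$ and put $\|g\|^2=\frac1{\mathcal N}\sum_{k<\mathcal N}g(k)^2$. The performance metrics of [1] are

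$$\mathrm{PTP}(\Pi)=\max_{k<\mathcal N}\Pi(k)-\min_{k<\mathcal N}\Pi(k),\qquad \mathrm{RMS}(\Pi)=\|\Pi-\Upsilon\| .$$

With $\alpha_i=1+q_i/p_i$ and $\beta_i=1+p_i/q_i$ we have $\chi_i=\alpha_i+\beta_i\ge4$. Define

$$\eta^+=\frac1N\sum_i\alpha_iE_i,\qquad \eta^-=\frac1N\sum_i\beta_iE_i .$$

Then $\eta=\eta^++\eta^-$ and $\gamma=\frac1N\sum_i\sqrt{\chi_i}\,E_i$.

## III. Centralized Model Predictive Control

### A. The Closed Loop

Fix a horizon $N\ge2$. At time $k$, CMPC solves

$$\min\sum_{t=k}^{k+N-1}\big(\hat\Pi(t)-\bar\zeta(k)\big)^2,\qquad \bar\zeta(k)=\frac1N\sum_{t=k}^{k+N-1}w(t),\tag{3}$$

over the trajectories that are admissible on $[k,k+N)$ and start at the current state $x(k)$. It selects a minimizer $(x^k,u^k,\Pi^k)$, which we call *plan* $k$, and applies $u(k)=u^k(k)$.

A *closed loop* $(x,u,\Pi)$ is any trajectory obtained in this way. The selection of minimizers is unrestricted. Our results therefore cover the distributed algorithm of [1] when it is iterated to optimality. The case $\mathcal I=1$ covers each single RES under the decentralized scheme of [1].

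We use two symmetries. Adding a constant to $w$ shifts $\Pi$ and $\bar\zeta$ by that constant. The *reflection* $(w,u_i,x_i,p_i,q_i)\mapsto(-w,-u_i,E_i-x_i,q_i,p_i)$ maps closed loops to closed loops and exchanges $\alpha_i$ with $\beta_i$.

### B. Level Problems and Their Certificates

Fix a level $\lambda\in\mathbb R$ and write

$$L_J(\Pi)=\sum_{t\in J}(\Pi(t)-\lambda)_+$$

for the demand above this level on an interval $J$. A *labeling* $\ell=(y,\pi)$ of $[a,b)$ consists of values $y(t)\in\{0,1\}$ for $a\le t<b$ and $\pi(t)\in\{0,1\}^{\mathcal I}$ for $a\le t\le b$. One may read $y(t)=1$ as "power is scarce at time $t$" and $\pi_i(t)=1$ as "the energy in battery $i$ is needed". The value of a labeling is

$$D_{[a,b)}(\ell)=\sum_{t=a}^{b-1}\Big[y(t)(w(t)-\lambda)-\sum_i\Big(q_i\big(y(t)-\pi_i(t)\big)_++p_i\big(\pi_i(t)-y(t)\big)_++E_i\big(\pi_i(t+1)-\pi_i(t)\big)_+\Big)\Big].$$

**Lemma III.1.** *Every labeling and every admissible trajectory on $[a,b)$ satisfy*

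$$D_{[a,b)}(\ell)\le L_{[a,b)}(\Pi)+\langle\pi(a),x(a)\rangle-\langle\pi(b),x(b)\rangle.\tag{4}$$

*Equality holds if and only if the following conditions hold for all $i$ and all $t\in[a,b)$.*

- *(C1) $\Pi(t)\ge\lambda$ if $y(t)=1$, and $\Pi(t)\le\lambda$ if $y(t)=0$.*
- *(C2) $u_i(t)=-q_i$ if $y(t)>\pi_i(t)$, and $u_i(t)=p_i$ if $y(t)<\pi_i(t)$.*
- *(C3) $x_i(t+1)=E_i$ if $\pi_i(t+1)>\pi_i(t)$, and $x_i(t+1)=0$ if $\pi_i(t+1)<\pi_i(t)$.*

*Proof:* Omitting the argument $t$, we have

$$\begin{aligned}
(\Pi-\lambda)_+&\ge y(w-\lambda)+\textstyle\sum_iyu_i,\\
(y-\pi_i)u_i&\ge-q_i(y-\pi_i)_+-p_i(\pi_i-y)_+,\\
\pi_iu_i&\ge\pi_i(t+1)x_i(t+1)-\pi_ix_i-E_i\big(\pi_i(t+1)-\pi_i\big)_+ .
\end{aligned}$$

Summation gives (4). The equality cases of the three lines are (C1), (C2) and (C3). ■

If equality holds, we call the labeling *tight* for the trajectory. Tightness passes to subintervals. A *certificate* of plan $k$ is a labeling of $[k,k+N)$ that is tight for this plan and has $\pi(k+N)=0$. On labelings with $\pi(k+N)=0$, define

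$$\Phi_k(\ell)=D_{[k,k+N)}(\ell)-\langle\pi(k),x(k)\rangle .$$

**Lemma III.2.** *Let $\bar\zeta(k)\le\lambda$. Then plan $k$ minimizes $L_{[k,k+N)}$ among the admissible trajectories starting at $x(k)$. The minimum equals $\max\Phi_k$, and the certificates of plan $k$ are exactly the maximizers of $\Phi_k$.*

*Proof:* The constraints of (3) are affine, so Lagrange multipliers exist. Halve the cost and write the multiplier of $x_i(t+1)-x_i(t)-u_i(t)=0$ as $\nu_i(t)-\bar\zeta(k)$. Put $\nu_i(k+N)=\bar\zeta(k)$.

The derivatives of the Lagrangian with respect to $u_i(t)$ and $x_i(t+1)$ are $\Pi^k(t)-\nu_i(t)$ and $\nu_i(t)-\nu_i(t+1)$. A positive derivative forces the variable to its lower bound, and a negative one forces it to its upper bound.

Let $y(t)=1$ exactly when $\Pi^k(t)>\lambda$, and let $\pi_i(t)=1$ exactly when $\nu_i(t)>\lambda$. Then (C1)–(C3) hold and $\pi(k+N)=0$, so a certificate exists. All assertions now follow from Lemma III.1. ■

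The next lemma shows that labels never have to be withdrawn while the reference stays below the level. This holds however the plans are selected.

**Lemma III.3.** *Let $\bar\zeta(k)\le\lambda$ and $\bar\zeta(k+1)\le\lambda$, and let $(y^k,\pi^k)$ be a certificate of plan $k$. Then plan $k+1$ has a certificate $(y^{k+1},\pi^{k+1})$ with $y^{k+1}\ge y^k$ and $\pi^{k+1}\ge\pi^k$ wherever both sides are defined.*

*Proof:* Restrict $(y^k,\pi^k)$ to $[k+1,k+N)$ and extend it by $y(k+N)=0$ and $\pi(k+N+1)=0$. Call the result $\ell^0$.

Consider the labelings in the domain of $\Phi_{k+1}$ with $y(k+N)=0$ and $\pi(k+N)=0$. For these,

$$\Phi_{k+1}(\ell)=D_{[k+1,k+N)}(\ell)-\langle\pi(k+1),x(k+1)\rangle\le L_{[k+1,k+N)}(\Pi^k)$$

by (4), because $x^k(k+1)=x(k+1)$. Equality holds for $\ell^0$. Hence $\Phi_{k+1}(\ell\wedge\ell^0)\le\Phi_{k+1}(\ell^0)$ for every $\ell$, where $\wedge$ and $\vee$ denote the componentwise minimum and maximum.

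The function $(v-v')_+$ is submodular on $\{0,1\}^2$, so $\Phi_{k+1}$ is supermodular. For a maximizer $\ell$ we obtain

$$\Phi_{k+1}(\ell\vee\ell^0)\ge\Phi_{k+1}(\ell)+\Phi_{k+1}(\ell^0)-\Phi_{k+1}(\ell\wedge\ell^0)\ge\Phi_{k+1}(\ell).$$

By Lemma III.2, $\ell\vee\ell^0$ is the required certificate. ■

Stored energy can only be needed if power is scarce in a definite fraction of the following steps.

**Lemma III.4.** *Let $(y,\pi)$ be a certificate of plan $k$ with $\pi_i(j)=1$, and let $j'$ be the first time after $j$ with $\pi_i(j')=0$. Then*

$$j'-j\le\alpha_i\sum_{t=j}^{j'-1}y(t).$$

*Proof:* Denote the sum by $n$. By (C3), $x_i^k(j')=0$. By (C2), battery $i$ charges at the rate $p_i$ whenever $t\in[j,j')$ and $y(t)=0$. Thus

$$0\ge x_i^k(j')-x_i^k(j)\ge p_i(j'-j-n)-q_in.\qquad ■$$

We can already compare CMPC with leaving the batteries idle. Apply Lemma III.2 with $\lambda$ equal to the largest load in the window. The zero input has no demand above this level, so $\Pi(k)\le\lambda$. By reflection, $\Pi(k)$ lies between the extreme loads of its window. Hence CMPC never widens the overall range of the demand. The corresponding statement for RMS is false.

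**Example III.5.** Let $\mathcal I=1$, $N=2$, $p_1=q_1=1$, $E_1=3$ and $x_1(0)=1$. Let $w$ repeat the values $(1,3,5,-1,-3,-5)$.

Without state constraints, the optimal plan is $(v,-v)$, where $v$ is the projection of $(w(k+1)-w(k))/2$ onto $[-1,1]$. This gives the periodic input $(1,1,-1,-1,-1,1)$ and the states $(1,2,3,2,1,0)$, so these plans are admissible. The demand is $(2,4,4,-2,-4,-4)$. Its sum of squares per period is $72$, whereas that of the load is $70$.

## IV. Closed Loop Performance

Throughout this section, $(x,u,\Pi)$ is an arbitrary closed loop. The comparison trajectory $(\tilde x,\tilde u,\tilde\Pi)$ is admissible for the same load and may be chosen with knowledge of the whole future. Whenever it is defined on $[k,k+N)$, summing (1) gives

$$\Big|\bar\zeta(k)-\frac1N\sum_{t=k}^{k+N-1}\tilde\Pi(t)\Big|\le\frac EN.\tag{5}$$

### A. Peak-to-Peak Variation

**Theorem IV.1.** *Let the comparison trajectory be admissible on $[0,k+N)$ with $\tilde x(0)=x(0)$. Then*

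$$\min_{t<k+N}\tilde\Pi(t)-\eta^-\le\Pi(k)\le\max_{t<k+N}\tilde\Pi(t)+\eta^+ .$$

*In particular, if it is admissible on $[0,\mathcal N+N-1)$, then $\mathrm{PTP}(\Pi)\le\max\tilde\Pi-\min\tilde\Pi+\eta$, with the extrema taken over that interval.*

*Proof:* By reflection it suffices to prove the upper bound. Let $\tilde\lambda=\max_{t<k+N}\tilde\Pi(t)$ and $\lambda=\tilde\lambda+\eta^+$. Since $\eta^+\ge E/N$, (5) gives $\bar\zeta(l)\le\lambda$ for $0\le l\le k$.

We show by induction that each of the plans $0,\dots,k$ stays at or below $\lambda$. For plan $0$ this follows from Lemma III.2 and $\tilde x(0)=x(0)$. Suppose that it holds for plan $l-1$ and fails for plan $l$. Let $\ell=(y,\pi)$ be a certificate of plan $l$, so that

$$D_{[l,l+N)}(\ell)>\langle\pi(l),x(l)\rangle.\tag{6}$$

Put $n(j)=\sum_{t=j}^{l+N-1}y(t)$ and fix $j\in[l,l+N)$. Plan $l-1$ is defined on $[l,j)$, passes through $x(l)$, and has no demand above $\lambda$. Hence (4) gives $D_{[l,j)}(\ell)\le\langle\pi(l),x(l)\rangle$. Together with (6), this implies $D_{[j,l+N)}(\ell)>0$.

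Lowering the level from $\lambda$ to $\tilde\lambda$ increases this value by $\eta^+n(j)$. We apply (4) at level $\tilde\lambda$ to the comparison trajectory on $[j,l+N)$ and obtain

$$\eta^+n(j)<\langle\pi(j),\tilde x(j)\rangle\le\sum_iE_i\pi_i(j)\qquad\text{for all } j\in[l,l+N).\tag{7}$$

Number the batteries so that $\alpha_1\ge\alpha_2\ge\cdots$. Define $\psi:[0,E)\to\mathbb R$ by

$$\psi(v)=\alpha_i\quad\text{for}\quad E_1+\dots+E_{i-1}\le v<E_1+\dots+E_i .$$

Then $\psi$ is positive and nonincreasing, and $\int_0^E\psi=N\eta^+$.

Given $j$, let $i$ be the largest index with $\pi_i(j)=1$. By (7), this index exists and $\eta^+n(j)<E_1+\dots+E_i$. Therefore $\psi\ge\alpha_i$ on $[0,\eta^+n(j)]$. With $j'$ as in Lemma III.4,

$$\eta^+(j'-j)\le\alpha_i\eta^+\big(n(j)-n(j')\big)\le\int_{\eta^+n(j')}^{\eta^+n(j)}\psi(v)\,dv .$$

Start at $j=l$ and repeat this step from $j'$ until $l+N$ is reached. Adding the inequalities and using $\eta^+n(l)<E$ yields

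$$N\eta^+\le\int_0^{\eta^+n(l)}\psi(v)\,dv<N\eta^+,$$

a contradiction. ■

**Remark IV.2.** Let $\tau_i=E_i/p_i+E_i/q_i$ be the number of steps that battery $i$ needs to fill and empty at full rate. Then $\eta=\sum_i(p_i+q_i)\tau_i/N$. Each battery thus contributes its power range multiplied by the ratio of its cycle time to the horizon.

### B. Root-Mean-Square Deviation

We first bound the loss at a single level over a period in which the reference stays on one side of it.

**Lemma IV.3.** *Let $J=[a,b)$ be an interval on which $\bar\zeta\le\lambda$, and let $n_J=\#\{t\in J:\Pi(t)\ge\lambda\}$. Every comparison trajectory on $J$, with any initial state, satisfies*

$$L_J(\Pi)-L_J(\tilde\Pi)\le3E+\frac1N\sum_iE_i\min\{|J|,\alpha_in_J\}.\tag{8}$$

*Proof:* By Lemma III.3, we can choose certificates $(y^k,\pi^k)$, $k\in J$, that are nondecreasing in $k$.

*Step 1: a single block.* Let $[g,h)\subseteq J$ have length between $1$ and $N$. For $g\le k<h$, put

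$$\Theta_k=L_{[g,k)}(\Pi)+L_{[k,h)}(\Pi^k)-\langle\pi^k(h),x^k(h)\rangle .$$

Let $k+1<h$. Plans $k$ and $k+1$ both pass through $x(k+1)$, and $(y^{k+1},\pi^{k+1})$ is tight for the latter. Applying (4) to both plans on $[k+1,h)$ gives

$$L_{[k+1,h)}(\Pi^{k+1})-\langle\pi^{k+1}(h),x^{k+1}(h)\rangle\le L_{[k+1,h)}(\Pi^k)-\langle\pi^{k+1}(h),x^k(h)\rangle .$$

Since $\pi^{k+1}(h)\ge\pi^k(h)$, $x^k(h)\ge0$ and $\Pi(k)=\Pi^k(k)$, it follows that $\Theta_{k+1}\le\Theta_k$.

At the end of the block,

$$\Theta_{h-1}=L_{[g,h)}(\Pi)-\langle\pi^{h-1}(h),x(h)\rangle .$$

At its beginning, tightness for plan $g$ and (4) for the comparison trajectory give

$$\Theta_g=D_{[g,h)}(y^g,\pi^g)-\langle\pi^g(g),x(g)\rangle\le L_{[g,h)}(\tilde\Pi)+\langle\pi^g(g),\tilde x(g)-x(g)\rangle .$$

Consequently,

$$L_{[g,h)}(\Pi)-L_{[g,h)}(\tilde\Pi)\le\langle\pi^g(g),\tilde x(g)-x(g)\rangle+\langle\pi^{h-1}(h),x(h)\rangle.\tag{9}$$

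*Step 2: averaging over partitions.* Cut $J$ at the times in one residue class modulo $N$, and add (9) over the resulting blocks. Each end of $J$ contributes at most $E$. An interior cut $j$ contributes

$$\langle\pi^{j-1}(j),x(j)\rangle+\langle\pi^j(j),\tilde x(j)-x(j)\rangle\le\langle\pi^j(j),\tilde x(j)\rangle\le\sum_iE_i\pi_i^j(j).$$

Let $S_i=\{j\in J:\pi_i^j(j)=1\}$. Averaging over the $N$ residue classes gives

$$L_J(\Pi)-L_J(\tilde\Pi)\le2E+\frac1N\sum_iE_i|S_i|.\tag{10}$$

*Step 3: counting.* Take the first element $j$ of $S_i$ and the interval $[j,j')$ that Lemma III.4 provides for plan $j$. Continue with the first element of $S_i$ not yet covered. This covers $S_i$ by disjoint intervals of length at most $N$, of which only the last can leave $J$.

If $t\in[j,j')\cap J$ and $y^j(t)=1$, then $y^t(t)=1$ by monotonicity. By (C1), this implies $\Pi(t)\ge\lambda$. Hence the intervals contained in $J$ have total length at most $\alpha_in_J$, and $|S_i|\le\alpha_in_J+N$. Since also $|S_i|\le|J|$, (10) implies (8). ■

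It remains to integrate over the levels. A direct integration would charge for every oscillation of $\bar\zeta$, including those caused by loads that the comparison trajectory absorbs completely. We avoid this by classifying the times according to a moving average of $\tilde\Pi$.

**Theorem IV.4.** *Let $w$ be bounded. Every comparison trajectory on $[0,\mathcal N)$, with any initial state, satisfies*

$$\mathrm{RMS}(\Pi)\le\mathrm{RMS}(\tilde\Pi)+7\gamma+O(1/\mathcal N).$$

*The constant in the last term depends only on $N$, the battery parameters, and $\sup w-\inf w$.*

*Proof:* Shift $w$ so that $\Upsilon=0$, and extend the comparison trajectory by zero inputs. Put

$$R=\|\Pi\|,\qquad \tilde R=\|\tilde\Pi\|,\qquad \delta=\frac EN,\qquad \mu(k)=\frac1N\sum_{t=k}^{k+N-1}\tilde\Pi(t).$$

We may assume $R\ge\tilde R$ and $R\ge7\gamma$. Note that $\delta\le\gamma/2$. The sequences $|\Pi|$, $|\tilde\Pi|$ and $|\mu|$ are bounded by $B=\sup w-\inf w+\sum_i\max\{p_i,q_i\}$. Let $V=\sum_{k=0}^{\mathcal N-2}|\mu(k+1)-\mu(k)|$.

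For $\lambda\in[-B,B]$, split $[0,\mathcal N)$ into maximal intervals on which either $\mu\le\lambda$ or $\mu>\lambda$. Their number $M(\lambda)$ satisfies

$$\int_{-B}^BM(\lambda)\,d\lambda=V+2B .$$

By (5), we have $\bar\zeta\le\lambda+\delta$ on intervals of the first kind and $\bar\zeta\ge\lambda-\delta$ on those of the second. Apply Lemma IV.3 at level $\lambda+\delta$ to the former, and its reflection at level $\lambda-\delta$ to the latter. With

$$f_\lambda(k,v)=\begin{cases}(v-\lambda-\delta)_+&\text{if }\mu(k)\le\lambda,\\(\lambda-\delta-v)_+&\text{if }\mu(k)>\lambda,\end{cases}$$

summation over the intervals gives

$$\sum_{k<\mathcal N}\big[f_\lambda(k,\Pi(k))-f_\lambda(k,\tilde\Pi(k))\big]\le3EM(\lambda)+\frac1N\sum_iE_iG_i(\lambda),\tag{11}$$

where

$$G_i(\lambda)=\min\{\mathcal N,\alpha_i\#\{\mu\le\lambda\le\Pi\}\}+\min\{\mathcal N,\beta_i\#\{\Pi\le\lambda<\mu\}\}$$

and $\#$ counts times in $[0,\mathcal N)$.

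We integrate both sides of (11). For $|v|\le B$,

$$\int_{-B}^Bf_\lambda(k,v)\,d\lambda=\tfrac12\big(|v-\mu(k)|-\delta\big)_+^2 .$$

This lies between $\frac12(v-\mu(k))^2-\delta|v-\mu(k)|$ and $\frac12(v-\mu(k))^2$.

For the right-hand side, let $g$ be any sequence and let $\alpha,c>0$. Since $(v-c)_+\le(v)_+^2/(4c)$,

$$\int_0^\infty\min\{\mathcal N,\alpha\#\{g\ge\lambda\}\}\,d\lambda\le\mathcal Nc+\alpha\sum_{k<\mathcal N}(g(k)-c)_+\le\mathcal N\Big(c+\frac{\alpha\|(g)_+\|^2}{4c}\Big).$$

The infimum over $c$ is $\mathcal N\sqrt\alpha\,\|(g)_+\|$.

For $\lambda>0$, the two counts in $G_i$ are at most $\#\{\Pi\ge\lambda\}$ and $\#\{\mu\ge\lambda\}$. For $\lambda<0$, they are at most $\#\{-\mu\ge|\lambda|\}$ and $\#\{-\Pi\ge|\lambda|\}$. Hence, by the Cauchy–Schwarz inequality,

$$\begin{aligned}\frac1{\mathcal N}\int_{-B}^BG_i(\lambda)\,d\lambda&\le\sqrt{\alpha_i}\big(\|(\Pi)_+\|+\|(-\mu)_+\|\big)+\sqrt{\beta_i}\big(\|(-\Pi)_+\|+\|(\mu)_+\|\big)\\&\le\sqrt{\chi_i}\,(R+\|\mu\|).\end{aligned}$$

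Thus (11) yields

$$\tfrac12\|\Pi-\mu\|^2-\tfrac12\|\tilde\Pi-\mu\|^2\le(\delta+\gamma)(R+\|\mu\|)+\frac{3E(V+2B)}{\mathcal N}.\tag{12}$$

The sequence $\Pi-\tilde\Pi$ consists of the increments of $\sum_i(x_i-\tilde x_i)$, and this sum has modulus at most $E$. Summation by parts gives

$$\sum_{k<\mathcal N}\mu(k)\big(\Pi(k)-\tilde\Pi(k)\big)\le E(V+2B).$$

Dividing by $\mathcal N$ and adding (12), we obtain

$$\tfrac12(R^2-\tilde R^2)\le(\delta+\gamma)(R+\|\mu\|)+\frac{4E(V+2B)}{\mathcal N}.\tag{13}$$

Finally, $\mu(k+1)-\mu(k)=(\tilde\Pi(k+N)-\tilde\Pi(k))/N$, so that $V\le2\mathcal N\tilde R/N+B$. Jensen's inequality gives $\|\mu\|^2\le\tilde R^2+NB^2/\mathcal N$. Since $R\ge\max\{\tilde R,7\gamma\}$, it follows that $\|\mu\|\le R+O(1/\mathcal N)$. Using $\delta\le\gamma/2$ and $\tilde R\le R$ in (13), we find

$$\tfrac12(R^2-\tilde R^2)\le3\gamma R+4\gamma\tilde R+O(1/\mathcal N)\le\tfrac72\gamma(R+\tilde R)+O(1/\mathcal N).$$

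Division by $(R+\tilde R)/2\ge7\gamma/2$ completes the proof. ■

Taking a second closed loop as the comparison trajectory bounds the effect observed in [1, Example IV.10].

**Corollary IV.5.** *Consider two closed loops with the same bounded load and the same initial state. Their values of $\sup_k\Pi(k)-\inf_k\Pi(k)$ differ by at most $\eta$. Their RMS values differ by at most $7\gamma+O(1/\mathcal N)$.*

### C. Comparison to Earlier Work

*a) Performance of receding horizon control:* The estimates in [4], [5] apply to general nonlinear systems, but require turnpike and controllability or continuity properties. Those in [6] give errors that decay exponentially in $N$ under strong convexity assumptions. Section V shows that no decay faster than $1/N$ is possible here.

The closest guarantee known to us is that of [7], for a different problem with switching costs. There, a competitive ratio $1+O(1/N)$ holds for receding horizon control in one dimension, and is recovered in higher dimensions by averaging $N$ shifted controllers. Step 2 of Lemma IV.3 borrows this averaging. We use it only in the analysis, so that the controller remains that of [1].

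*b) Storage scheduling:* For a single store, Lagrange multipliers and decision horizons are studied in [8]. For heterogeneous stores, [9] studies scheduling rules that minimize unserved energy, and [10] quantifies the additional procurement cost caused by not knowing the future. These works do not bound the closed loop of (3).

*c) Tools:* Lemmas III.1 and III.2 express flow–cut duality and the classical fact that a quadratic objective is minimized level by level; see [11], [12]. The underlying polymatroid structure of battery fleets is described in [13]. Lemma III.3 uses the lattice argument of Topkis [14], and the covering in Lemma IV.3 is the usual one for a one-sided maximal inequality. What we add is the use of certificates that are monotone along the closed loop to obtain (7) and (9), together with the resulting bounds.

## V. Worst Case Loads

In this section the batteries may differ in size and duration, but have a common rational ratio of limits. More precisely, we assume that there are positive integers $r,s$ with

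$$e_i:=rp_i=sq_i<E_i\qquad\text{for all } i.\tag{14}$$

Then $\chi_i=\chi:=(r+s)^2/(rs)$, $\eta=\chi E/N$ and $\gamma=\sqrt\chi\,E/N$. Put

$$e=\sum_ie_i,\qquad P=\sum_ip_i,\qquad Q=\sum_iq_i,\qquad n=\Big\lceil\frac N{r+s}\Big\rceil,$$

so that $rP=sQ=e$. Fix an integer $K\ge\max_i\max\{E_i/p_i,E_i/q_i\}$. Any state can be steered to any other at constant rates in $K$ or more steps. The batteries are fixed, and $O(\cdot)$ refers to $N\to\infty$.

### A. Peak-to-Peak Variation

**Theorem V.1.** *Assume (14) and $x(0)=0$. For all sufficiently large $N$, there is a load of finite support that admits a trajectory with $\tilde x(0)=0$ and $|\tilde\Pi|\le N^{-2}$, while every closed loop satisfies*

$$\max_k\Pi(k)-\min_k\Pi(k)\ge\Big(1-\frac eE\Big)\eta-O(N^{-2}).$$

*Proof:* Choose an integer $M\ge\max\{N,K,EN^2\}$. The load passes through the following phases and is zero afterwards.

| Phase | Load | Comparison state $\tilde x_i$ at the end |
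|---|---|---|
| 1 | $0$ for $M$ steps | $E_i-e_i$ |
| 2 | $n$ cycles of $-P$ for $r$ steps, then $Q$ for $s$ steps | $E_i-e_i$ |
| 3 | $(E-e)/K$ for $K$ steps | $0$ |
| 4 | $-E/K$ for $K$ steps | $E_i$ |
| 5 | $0$ for $M$ steps | $e_i$ |
| 6 | $n$ cycles of $Q$ for $s$ steps, then $-P$ for $r$ steps | $e_i$ |
| 7 | $-(E-e)/K$ for $K$ steps | $E_i$ |

The comparison trajectory cancels the load at full rate in Phases 2 and 6, and uses constant rates in the other phases. It is admissible. Its demand vanishes except in Phases 1 and 5, where $|\tilde\Pi|\le E/M\le N^{-2}$.

A window that starts in Phase 1 contains only zeros and an initial part of Phase 2, so $\bar\zeta(k)\le0$. Empty batteries can cancel this load exactly. If $x(k)=0$, Lemma III.2 at level $0$ therefore gives $\Pi(k)\le0$, and hence $x(k+1)=0$. Thus the closed loop enters Phase 2 with empty batteries.

Phases 2 and 3 contain $sn+K$ steps of positive load, with total load $ne+E-e$. In the remaining steps of these phases, the batteries can absorb at most $ne$. Therefore

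$$\max_k\Pi(k)\ge\frac{E-e}{sn+K}.$$

By Theorem IV.1, $\Pi\ge-N^{-2}-\eta^-$ at all times. After Phase 4, the unused capacity $\sum_i(E_i-x_i)$ is consequently at most

$$h=K(N^{-2}+\eta^-)=O(N^{-1}).$$

Let $N$ be so large that $h\le\min_i(E_i-e_i)$. A window that starts in Phase 5 has $\bar\zeta(k)\ge0$. As long as the unused capacity is at most $h$, we have $x_i\ge e_i$ for all $i$, so the load in such a window can be cancelled exactly. The reflection of Lemma III.2 gives $\Pi(k)\ge0$. Hence the unused capacity does not grow during Phase 5.

Phases 6 and 7 contain $rn+K$ steps of negative load, with total load $-ne-(E-e)$. In these steps the batteries can absorb at most $h+ne$. Therefore

$$\min_k\Pi(k)\le-\frac{E-e-h}{rn+K}.$$

The assertion follows from $\frac1{sn+K}+\frac1{rn+K}=\frac\chi N+O(N^{-2})$. ■

For every fixed rational ratio, $e/E$ can be made arbitrarily small by increasing the capacities. Hence $\eta$ in Theorem IV.1 cannot be replaced by any smaller multiple of itself.

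### B. Root-Mean-Square Deviation

The next bound applies to all controllers with the same information as CMPC.

**Theorem V.2.** *Assume (14). Consider any deterministic controller that respects (2) and whose input at time $k$ depends on the load only through $w(0),\dots,w(k+N-1)$. There are a bounded load and an admissible trajectory with the same initial state such that the demand $\Pi$ under this controller satisfies*

$$\limsup_{\mathcal N\to\infty}\big(\mathrm{RMS}(\Pi)-\mathrm{RMS}(\tilde\Pi)\big)\ge\Big(1-\frac eE\Big)\frac\gamma4-O(N^{-2}).$$

*Proof:* It suffices to consider large $N$. Let $H=N^2$. The load consists of rounds of length $\Lambda=2K+n(r+s)$, each with three parts:

1. The load is $0$ for $K$ steps.
2. There are $n$ cycles of $-H$ for $r$ steps, then $H$ for $s$ steps.
3. For $K$ steps the load is $H$ if $X\le(E-e)/2$, and $-H$ otherwise.

Here $X$ is the total energy stored by the controller at the end of the first part. Since $n(r+s)\ge N$, the value of $X$ does not depend on the third part, so the load is well defined. Let $X'\in[0,E]$ be the total energy at the end of the round, and write $U=\sum_iu_i$ and $\tilde U=\sum_i\tilde u_i$.

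Suppose that the round ends with load $H$. Summing over the round,

$$\sum wU=H\Big(X'-X-2\sum_{w<0}U\Big)\ge-H(X+2ne).$$

The comparison trajectory steers to $E_i-e_i$ in the first part, runs the cycles at full rate, and then empties the batteries. It attains $\sum w\tilde U=-H(E-e+2ne)$.

Suppose instead that the round ends with load $-H$. Then

$$\sum wU=H\Big(2\sum_{w>0}U-X'+X\Big)\ge-H(E-X+2ne).$$

Now the comparison trajectory steers to $0$, runs the cycles at full rate, and then fills the batteries. It attains $\sum w\tilde U=-H(E+2ne)$.

In both cases, $\sum w(U-\tilde U)\ge H(E-e)/2$ over the round.

Let $\mathcal N$ be a multiple of $\Lambda$ and let $\bar P=\max\{P,Q\}$. We have $|\Upsilon|\le H$, $|\sum_{k<\mathcal N}(U-\tilde U)|\le E$ and $|\tilde U|\le\bar P$. Expanding the squares gives

$$\mathrm{RMS}(\Pi)^2-\mathrm{RMS}(\tilde\Pi)^2\ge\frac{H(E-e)}\Lambda-\bar P^2-\frac{2HE}{\mathcal N}.\tag{15}$$

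Over a cycle, $w$ has mean $H(s-r)/(r+s)$ and variance $4H^2/\chi$. At all other times it differs from this mean by at most $2H$. Since $\Upsilon$ is the best constant approximation of $w$, we obtain $\|w-\Upsilon\|^2\le4H^2(1/\chi+2K/\Lambda)$. Hence

$$\mathrm{RMS}(\Pi)+\mathrm{RMS}(\tilde\Pi)\le4H\sqrt{1/\chi+2K/\Lambda}+2\bar P.\tag{16}$$

Divide (15) by (16) and let $\mathcal N\to\infty$. As $\Lambda=N+O(1)$ and $H=N^2$, the resulting lower bound is $\sqrt\chi\,(E-e)/(4N)-O(N^{-2})$. ■

### C. The Batteries of the Case Study

The case study in [1] uses $C_i=2$ kWh, limits of $\pm0.3$ kW, and $T=0.5$ h. Here $r=s=1$ and $1-e/E=0.925$. By Theorems IV.1 and V.1, the worst-case PTP loss, multiplied by $N$, lies asymptotically between $14.8$ kW and $16$ kW.

For a horizon of one day, $N=48$, the PTP loss is at most $1/3$ kW for every load and every choice of minimizers. The constant $7$ in Theorem IV.4 has not been optimized. At this horizon it gives no improvement over the trivial RMS bound of $0.6$ kW, and its role is to establish the correct order for long horizons.

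## VI. Conclusion

We have bounded the closed loop loss of the CMPC scheme of [1] in both of its performance metrics, for lossless batteries, exact predictions, and optimal plans. The bounds are proportional to the average capacity divided by the length of the horizon. They hold for every choice of minimizers, and their leading terms do not depend on the load. For batteries with a common rational ratio of limits, the PTP constant is asymptotically exact up to the factor $1-e/E$. For the same batteries, the order of the RMS bound cannot be improved by any deterministic controller with the same predictions.

The best constant for RMS remains open, as does the exact PTP constant when the ratios of the limits differ between batteries. It would also be useful to extend the bounds to the few-iteration variant tested in [1]. Its plans need not have certificates, so this requires an additional argument.
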